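# Beyond End Structures: Bisimulation Parameterised by Forks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a state of a labelled transition system a *fork* if it has two different successors in its own strongly connected component. Let $f$ be the largest number of forks in one component of the bisimulation quotient. We show that bisimilarity on a system with $n$ states and $m$ transitions can be computed in expected time $O((m+n)\log f)$ if the system is deterministic, and in expected time $O((m+n)\log f\,\log\log f)$ in general. Logarithms are read as at least 1. The algorithm runs on a word RAM, uses randomness only for hashing, and does not need to know $f$.

Bisimilarity thus takes expected linear time whenever $f$ is bounded, for any number of actions and with nondeterminism. The known linear cases of acyclic systems, deterministic one-action systems, and deterministic systems whose components are cycles all have $f=0$. In contrast, partition refinement needs $\Omega((m+n)\log n)$ moves on a family of deterministic two-action systems with $f=0$, even with an oracle for end structures.

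## 1. Introduction

Minimisation modulo strong bisimilarity is a routine step in the analysis of labelled transition systems (LTSs). For $n$ states and $m$ transitions, partition refinement does it in time $O((m+n)\log n)$, both for deterministic systems [Hop71, VL08] and in general [PT87, Val09]. Linear time is known for acyclic systems [Rev92, DPP04], for deterministic systems with one action [PTB85], and for deterministic systems whose strongly connected components are cycles [AZ08].

Groote, Martens and de Vink [GMV23] prove that every algorithm that proceeds by valid refinement steps must move $\Omega((m+n)\log n)$ states on a family of deterministic LTSs with two actions. To account for the one-action algorithm of [PTB85], which they call Roberts' algorithm, they add an oracle that classifies the states of the *end structures*, the bottom components of the LTS. The bound survives. They take this as evidence that Roberts' technique stops being useful once there is a second action or nondeterminism.

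Their oracle, however, is consulted only once, at the bottom of the system. Their hard instances are stacks of many components, each of which is almost a cycle. This suggests a question. *Is the logarithm the price of stacking components, or only the price of the choices made inside a component?*

We show that only the choices inside a component need to be paid for, and only those that survive minimisation. Let the *fork number* $f$ be the largest number of states, in one component of the quotient, that have two different successors in that component. We compute bisimilarity in expected time $O((m+n)\log f)$ for deterministic LTSs and $O((m+n)\log f\log\log f)$ for all LTSs. The three linear cases above have $f=0$. So has every system with a behaviour of that kind, however tangled its presentation. We know of no earlier linear bound even for all LTSs whose components have bounded size.

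The algorithm treats the components from the bottom up, as in [AZ08]. Three ideas give the bounds.

1. Within a component we find the states at which the behaviour first stops resembling a one-action system. Colouring by shortest paths to these states leaves at most $f$ bisimilarity classes per colour.
2. A component may be bisimilar to a proper part of a component below it. The same colouring reduces this problem to a search in an LTS with at most $f^2$ states.
3. In the deterministic case this search is a binary search, in which each comparison takes time linear in the upper component alone. In general we replay a recorded refinement of the lower component.

The hard families of [GMV23] are all solved in expected linear time. We also give a family with $f=0$ on which their $\Omega((m+n)\log n)$ bound holds. We do not improve the worst case over all LTSs: when $f$ is polynomial in $n$, our deterministic bound is that of Hopcroft.

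Section 2 fixes notation, and Section 3 describes the refinement routine used throughout. Section 4 minimises a single component. Section 5 solves the search problem, and Section 6 proves the main theorem. Section 7 contains the lower bound. Section 8 compares the algorithm with earlier bottom-up methods, and Section 9 concludes.

## 2. Preliminaries

An LTS $L=(S,\mathcal A,\to,\pi_0)$ comes with an initial partition $\pi_0$, which bisimulations must respect. We usually give this partition by an integer *colouring* of the states, and isomorphisms must preserve the colours. An LTS is *deterministic* if each state has at most one transition for each action. It is *minimal* if no two different states are bisimilar. For a set of states $X$, we write $\|X\|$ for the number of its states plus the number of their outgoing transitions. Throughout, $\log x$ stands for $\log_2\max(x,2)$.

A *homomorphism* is a colour-preserving map $g$ between LTSs such that, for each state $s$,
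$$\{(a,g(t))\mid s\xrightarrow{a}t\}=\{(a,y)\mid g(s)\xrightarrow{a}y\}.$$
It maps every state to a bisimilar one. We write $Q$ for the quotient of $L$ modulo bisimilarity, and $h\colon L\to Q$ for the homomorphism that sends a state to its class.

**Definition 2.1.** A *component* is a strongly connected component, possibly a single state without a loop. An *exit* is a transition that leaves a component. A *fork* is a state with two different successors in its own component, whatever the actions. The *fork number* $f$ of $L$ is the largest number of forks in one component of $Q$.

To study a component in isolation, we turn its exits into labels. For a component $D$ of $Q$, the *local system* $D^\circ$ has the states of $D$ and the transitions inside $D$. Its colouring is the *label*
$$\ell(x)=\bigl(\text{initial block of }x,\ \{(a,y)\mid x\xrightarrow{a}y\notin D\},\ \{a\mid x\xrightarrow{a}y\text{ for some }y\in D\}\bigr).$$
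For a component $C$ of $L$ we define $C^\circ$ in the same way, recording the target $t$ of each exit as $h(t)$.

**Lemma 2.2.**

(a) For each component $D$ of $Q$, the system $D^\circ$ is minimal. Different components of $Q$ have non-isomorphic local systems.

(b) For each component $C$ of $L$, the set $h(C)$ lies in one component $Z$ of $Q$. If no exit target of $C$ has its class in $Z$, then $h$ is a homomorphism from $C^\circ$ onto $Z^\circ$.

(c) The fork number is at most the largest number of forks in one component of $L$.

*Proof.* (a) A bisimulation between local systems, together with the identity on $Q$, is a bisimulation on $Q$. Now use that $Q$ is minimal.

(b) The first claim holds because $h$ maps paths to paths. Under the assumption, the transitions of $h(c)$ inside $Z$ are exactly the images of the transitions of $c$ inside $C$. So $h$ preserves labels and is a homomorphism. Its image is closed under the transitions of the strongly connected system $Z^\circ$, and hence equals $Z$.

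(c) Given $Z$, take a component $C$ that is mapped into $Z$ and reaches no other such component. Then (b) applies, and every fork of $Z$ is the image of a fork of $C$. ∎

We work on a word RAM, with states, actions and initial blocks numbered from 1 to $O(m+n)$. One global dictionary gives a permanent integer *name* to each tuple, or finite set of tuples, of integers that is presented to it. Names are handed out consecutively, and $\langle\cdots\rangle$ denotes the name of a key. A request takes expected amortised time linear in the size of the key. For a set, we name its elements, remove duplicates, and hash it by the exclusive or of random words attached to the elements. Collisions are resolved by comparing keys, so no error is possible. All tables below are hash tables. There is no other use of randomness.

We use the following results.

- Components, in topological order, can be found in linear time [Tar72]. So can the least rotation of a word [Boo80].
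- After linear preprocessing of a tree, lowest common ancestors and ancestors at a given depth can be found in constant time [BF00, BF04].
- Take a rooted tree with $N$ nodes and edge labels in $\{1,\dots,N\}$, in which sibling edges have different labels. Its *suffix tree*, the compacted trie of the words read from the nodes up to the root, can be built in time $O(N)$ [Shi03].
- A subset of $\{0,\dots,N\}$ can be maintained under insertion, deletion and minimum queries in time $O(\log\log N)$ per operation, after $O(N)$ initialisation [Emd77].

## 3. Refinement with names

We need a form of partition refinement that can be recorded and replayed. It performs Moore's rounds while skipping the largest part of every split, as in [CC82], and uses the counters of [PT87].

Let $G$ be a coloured LTS whose states have positive weights, and write $W(X)$ for the weight of a set $X$. Let $P_0$ be the partition into colours. For $t\geq1$, two states share a block of $P_t$ if they share a block of $P_{t-1}$ and, for every action, reach the same blocks of $P_{t-1}$. The blocks of $P_t$ inside a block of $P_{t-1}$ are its *children*.

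**Definition 3.1.** In round 0, a state of colour $i$ gets the name $\langle0,i\rangle$, and all blocks are *light*. Round $t\geq1$ proceeds as follows.

1. The *message* of a state $s$ is the set of triples $(a,\text{name of }B,e)$ such that $B$ is light in round $t-1$ and $s$ has an $a$-transition into $B$. The bit $e$ is 1 iff $t\geq2$ and $s$ also has an $a$-transition into the heavy sibling of $B$.
2. A state with an empty message keeps its name. Any other state gets the name $\langle t,\text{old name},\text{message}\rangle$.
3. Among the children of each block of $P_{t-1}$, one of largest weight is *heavy* in round $t$. Ties are broken by the smallest name. The other children are light.

The run stops after the first round without a light block. A state is called light when its block is.

**Lemma 3.2.**

(a) After round $t$, two states have the same name iff they share a block of $P_t$. The final partition is bisimilarity. States that correspond under a weight-preserving isomorphism of LTSs get the same names.

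(b) The run can be implemented so that each round in which a state $u$ is light costs $O(1+\operatorname{indeg}u)$ expected time, and there are no other costs.

(c) Suppose a colour class $B$ contains $q$ bisimilarity classes. With the weights $1+\operatorname{indeg}u$, the states of $B$ cost $O(W(B)\log q)$ in total. If $G$ is minimal and all weights are 1, each state of $B$ is light $O(\log q)$ times.

*Proof.* (a) We use induction on $t$. In round 1 the message lists all blocks that a state reaches. For $t\geq2$, two states in the same block of $P_{t-1}$ reach the same blocks of $P_{t-2}$ by each action. Consider an action $a$ and a block $X\in P_{t-2}$.

If a state reaches a light child of $X$ by $a$, its message says exactly which children of $X$ it reaches by $a$. If not, it reaches the heavy child by $a$ iff it reaches $X$ by $a$. So the two states have equal messages iff they share a block of $P_t$. States with different old names get different new names.

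A round without light blocks leaves the partition unchanged, so the final partition is bisimilarity. The claim on isomorphisms follows by induction on $t$, since names are permanent.

(b) For each state $s$, action $a$ and block $X$ reached from $s$ by $a$, keep a counter of the $a$-transitions from $s$ into $X$. Each transition points to its counter. In round $t$, traverse the transitions that enter light blocks of round $t-1$, and move each from its old counter to a counter for its light block. Afterwards the old counter counts the transitions into the heavy sibling, which gives the bit $e$.

Keep the states of each name in a doubly linked list, with their total weight. Renaming and choosing heavy children then take time proportional to the total size of the messages.

(c) After round 0, a light block has at most half the weight of its parent. So a state in a bisimilarity class $X\subseteq B$ is light at most $1+\log_2(W(B)/W(X))$ times. This gives the second claim. The first follows from the entropy inequality
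$$\sum_{X\subseteq B}W(X)\log_2\frac{W(B)}{W(X)}\leq W(B)\log_2q. \qquad ∎$$

The cost of refinement is therefore governed by the number of classes per colour. The next section makes this number small.

## 4. Minimising one component is $O(m\log f)$

In this section $G$ is a strongly connected LTS with at least one transition. Its colouring $\ell$ determines the set of actions enabled in a state, as it does in a local system.

A *trace* of a state is the sequence of labels along an infinite path from that state. Bisimilar states have the same traces. Let $\delta\geq1$, possibly infinite, be the largest number such that, for every state $s$, all traces of $s$ have the same first $\delta$ labels. Write $\kappa(s)$ for this common prefix, and put
$$R=\{s\mid s\text{ has two successors with different values of }\kappa\}.$$

**Lemma 4.1.**

(a) The partition induced by $\kappa$, and the set $R$, can be computed in expected time $O(\|G\|)$.

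(b) Bisimilar states agree on $\kappa$ and on membership of $R$. There is a function $F$ such that $\kappa(s)=F(\ell(s),\kappa(t))$ for every transition from $s$ to $t$.

(c) If $\delta=\infty$, then $\kappa$ induces bisimilarity and the quotient of $G$ is a cycle without forks. Otherwise $R$ is non-empty, and the class of each state of $R$ is a fork of the quotient.

*Proof.* (a) Let $G$ have $r$ states. Take a spanning tree directed towards a root $\rho$. Let $H(s)$ be the parent of $s$, and let $H(\rho)$ be any successor of $\rho$. Write $\tau(s)$ for the trace obtained by following $H$. Let $\delta'$ be the minimum, over all transitions from a state $s$ to a state $t$, of the length of the longest common prefix of $\tau(t)$ and $\tau(H(s))$.

Suppose $j\leq\delta'$, and every trace of every state $t$ agrees with $\tau(t)$ on $j$ labels. Then every trace of every state $s$ agrees with $\tau(s)$ on $j+1$ labels. By induction, $\delta\geq\delta'+1$. If $\delta'$ is finite, a transition attaining the minimum shows that $\delta=\delta'+1$.

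The graph of $H$ has a single cycle, so two words $\tau(s)$ and $\tau(t)$ that agree on $2r$ labels are equal. Extend the spanning tree above $\rho$ by a path that spells the first $2r$ labels of $\tau(H(\rho))$. Renumber the labels, and merge equally labelled siblings from the top down. Build the suffix tree of the result. One lowest common ancestor query per transition gives $\delta$. Cutting the suffix tree at depth $\min(\delta,2r)$ gives the partition, and $R$ follows.

(b) Bisimilar states have the same traces, and their successors are pairwise matched by bisimilar states. The word $\kappa(s)$ consists of the first $\delta$ letters of $\ell(s)\kappa(t)$.

(c) If $\delta=\infty$, every state has one trace. Two states with the same trace enable the same actions, and all their successors have the same trace. So they are bisimilar, and each class has exactly one successor class. If $\delta$ is finite, $R$ is non-empty by the maximality of $\delta$. Successors with different values of $\kappa$ are not bisimilar. ∎

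The first case of (c) is essentially that of Roberts' algorithm. In the second case we measure distances to $R$. Distances to a block also appear in [GMV23, Section 7], as an example of a step that is not a valid refinement.

**Definition 4.2.** Suppose $\delta$ is finite. Let $d(s)$ be the length of a shortest path from $s$ to $R$. By induction on $d$, define
$$\gamma(s)=\bigl\langle d(s),\ \ell(s),\ \{(a,\gamma(t))\mid s\xrightarrow{a}t,\ d(t)=d(s)-1\}\bigr\rangle .$$

The colouring $\gamma$ is computed in expected linear time. It refines $\ell$, bisimilar states get the same colour, and it is preserved by isomorphisms. So $G$ and its quotient carry the same colours.

In the quotient, a state $x$ that is not a fork lies outside $R$, and its only successor $y$ has $d(y)=d(x)-1$. In particular, $\gamma(x)$ determines $\gamma(y)$. Following successors from any state $x$, we therefore reach a first fork $\varphi(x)$, where $\varphi(x)=x$ for a fork.

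**Lemma 4.3.** A state $x$ of the quotient is determined by $\gamma(x)$ and $\varphi(x)$. Hence, if the quotient has at most $f$ forks, each colour of $G$ contains at most $f$ bisimilarity classes.

*Proof.* Suppose $\gamma(x)=\gamma(x')$ and $\varphi(x)=\varphi(x')=z$. The paths from $x$ and $x'$ to $z$ both have length $d(x)-d(z)$, and they contain no fork before $z$. So they carry the same sequence of colours, and hence of labels. In a minimal system, two states with the same label and the same unique successor are equal. Going backwards from $z$ gives $x=x'$. ∎

**Theorem 4.4.** Suppose the quotient of $G$ has at most $f$ forks. In expected time $O(\|G\|\log f)$ one can compute this quotient, a *canonical name* for it, and distinct identifiers for its states. Two quotients get the same canonical name iff they are isomorphic, and in that case matching equal identifiers is an isomorphism.

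*Proof.* If $\delta=\infty$, Lemma 4.1 gives the quotient, which is a cycle. By minimality, its word of labels has a unique least rotation. Take the name of this rotation as the canonical name, and the positions in it as identifiers.

Otherwise, run the refinement of Section 3 on $G$, starting from $\gamma$, with weights $1+\operatorname{indeg}$. Then run it on the quotient, starting from $\gamma$, with unit weights. By Lemmas 3.2 and 4.3, both runs meet the time bound. The final names $\nu(x)$ of the second run are distinct and are preserved by isomorphisms. Use them as identifiers. The canonical name is the name of the set of all pairs $(\nu(x),\ell(x))$ and all triples $(\nu(x),a,\nu(y))$ with $x\xrightarrow{a}y$. ∎

## 5. Searching a minimal LTS

Minimising the components one at a time is not enough.

**Example.** Let $x$ and $y$ lie in different initial blocks, with $x\xrightarrow{a}y\xrightarrow{a}x$, and give both a $b$-transition to $x$. Add states $x'$ and $y'$ in the blocks of $x$ and $y$, with $x'\xrightarrow{a}y'\xrightarrow{a}x'$, and give both a $b$-transition to $x$. Then $x'$ and $y'$ are bisimilar to $x$ and $y$. The two local systems are minimal but not isomorphic, because the $b$-transitions of the upper component are exits.

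Many small components may lie above one large component, and each may depend on the previous one. We must therefore classify a small component without inspecting all of the large one.

Let $K$ be a minimal LTS with $N$ states. An *extension* of $K$ is a set $E$ of further coloured states with transitions into $E\cup K$. It is *covered* if every $c\in E$ is bisimilar to a state of $K$, which we denote by $h(c)$. In this section, the colour of a state always determines its enabled actions.

We start with the deterministic case, in which we assume that the transitions of each state are listed in the order of their actions. Words are compared in shortlex order: first by length, then lexicographically. Let $p_s(v)$ be the colour of the state reached from $s$ by the word $v$, or $\bot$ if there is no such state.

For non-bisimilar $s$ and $t$, let $w(s,t)$ be the least word on which $p_s$ and $p_t$ differ. Neither value is $\bot$ there, since colours determine the enabled actions. Write $s<t$ if $p_s$ is smaller than $p_t$ on this word. This is a linear order on $K$.

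**Lemma 5.1.** If $K$ is deterministic, it can be sorted in expected time $O(\|K\|\log N)$. Afterwards the length $|w(x,y)|$ is available in constant time for all different $x,y\in K$.

*Proof.* Run the refinement of Section 3 with unit weights. Record the tree of splits, with the round of each split. Two states share a block of $P_t$ iff they agree on all words of length at most $t$. So blocks are intervals of the order, and $|w(x,y)|$ is the round stored at the lowest common ancestor of $x$ and $y$.

Sort the colours at the root. Then sort the children of the other splits by comparing representatives, taking the splits in order of increasing round. Suppose $x$ and $y$ are separated in round $t\geq1$. They compare as their $a$-successors do, where $a$ is the least action whose successors are separated in round $t-1$. The split that separates these successors has already been sorted, and ancestor queries give the two children involved.

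A comparison thus costs $O(1+\operatorname{outdeg}x)$, and the out-degree is constant on a colour. A split into $j$ children needs $O((j-1)\log N)$ comparisons. Within one colour, the numbers $j-1$ sum to less than the number of its states. ∎

The next lemma compares a new state with a state of $K$. It explores only $E$, in the manner of the equivalence test of [HK71]. Whenever the test would continue inside $K$, the stored order supplies the outcome.

**Lemma 5.2.** Let $E\cup K$ be deterministic, with $K$ prepared as in Lemma 5.1. Let $c_0\in E$ and $x\in K$, and let $E_0$ be the part of $E$ reachable from $c_0$. In time $O(\|E_0\|)$ one can decide whether $c_0<x$, $c_0>x$, or $c_0$ and $x$ are bisimilar. In the last case one also obtains $h$ on $E_0$.

*Proof.* Explore $E$ breadth first from $c_0$, taking actions in order. Each visited state $c$ gets a word $u(c)$, represented by the search tree, and a state $\lambda(c)\in K$. We start with $u(c_0)=\varepsilon$ and $\lambda(c_0)=x$, and we let $\lambda$ be the identity on $K$.

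If $c$ and $\lambda(c)$ have different colours, we do not expand $c$. We record a *conflict* with word $u(c)$, whose sign is the comparison of the two colours. Otherwise we consider each transition $c\xrightarrow{a}c'$, and let $y'$ be the $a$-successor of $\lambda(c)$.

- If $c'\in E$ is new, put $u(c')=u(c)a$ and $\lambda(c')=y'$.
- Otherwise put $y=\lambda(c')$. If $y\neq y'$, record a conflict with word $u(c)\,a\,w(y,y')$, whose sign is the comparison of $y$ with $y'$.

In the second case, if $c'\in E$, then $u(c')<u(c)a$, because the search is breadth first.

If there is no conflict, $\lambda$ is a homomorphism from $E_0\cup K$ to $K$, and so equals $h$ on $E_0$. Otherwise let $w^*$ be the least word of a conflict. We claim that for every visited $c\in E$ and every word $v$,
$$u(c)v<w^*\quad\Longrightarrow\quad p_c(v)=p_{\lambda(c)}(v).\tag{1}$$

We use induction on $u(c)v$ and, for equal words, on $|v|$. The state $c$ was expanded, since otherwise $u(c)\geq w^*$. This settles the case $v=\varepsilon$, and the case that the first action of $v$ is not enabled.

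Now let $v=av'$ and $c\xrightarrow{a}c'$. If this is a tree transition, apply the induction hypothesis to $c'$ and $v'$. If not, then $p_{c'}(v')=p_y(v')$. This is trivial for $c'\in K$, and otherwise follows by induction, as $u(c')v'<u(c)v$. Moreover $p_y(v')=p_{y'}(v')$. If not, we would have $w(y,y')\leq v'$, and this transition would give a conflict smaller than $w^*$. This proves (1).

By (1), $c_0$ and $x$ agree on all words below $w^*$. If $w^*=u(c)$ is a conflict of colours, they differ on $w^*$ with the recorded sign. Otherwise $w^*=u(c)av'$ with $v'=w(y,y')$. Applying (1) to $c'$ if $c'\in E$, we get
$$p_{c_0}(w^*)=p_{c'}(v')=p_y(v'),\qquad p_x(w^*)=p_{y'}(v').$$
Again the recorded sign is correct.

It remains to find the least conflict without writing out the words. Their lengths are known by Lemma 5.1. Their prefixes $u(c)$ and $u(c)a$ are distinct leaves of the explored tree, so none is a prefix of another. Hence the least conflict is the first one of minimal length in a depth-first traversal of that tree in the order of the actions. ∎

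**Theorem 5.3.** After preprocessing $K$ in expected time $O(\|K\|\log N)$, the map $h$ on any covered extension $E$ can be computed in expected time

(a) $O(\|E\|\log N)$, if $E\cup K$ is deterministic;

(b) $O(\|E\|\log N\log\log N)$, in general.

*Proof.* (a) Pick a state $c_0\in E$ and find $h(c_0)$ by binary search, using Lemma 5.2. This takes time $O(\|E_0\|\log N)$ and determines $h$ on all of $E_0$. From now on, read every transition to a state $c\in E_0$ as a transition to $h(c)$. Remove $E_0$ and repeat.

(b) Run the refinement of Section 3 on $K$ with unit weights. It has $O(N)$ rounds. Record the following:

- for each name, the increasing list of rounds in which its block is light;
- for each state, the rounds in which it is light, with its name at the time;
- for each final name, the state that bears it.

Imagine the same run on $E\cup K$, with the states of $E$ not counting towards the weights. Each $c\in E$ is bisimilar to $h(c)$. So it accompanies $h(c)$ in every round and receives the same messages and names. Its final name identifies $h(c)$, and it is light $O(\log N)$ times.

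We simulate this run on the transitions of $E$ only. An *event* is a state together with a round in which it is light. Pending events are kept in one list per round, and the non-empty rounds are kept in the priority queue of [Emd77].

For each state of $K$ that is a successor of a state of $E$, we schedule all its recorded events. Each state of $E$ has at most one pending event, namely the next entry in the list of its current name. When that event occurs, we schedule the following entry. When the state is renamed, we replace its pending event by the first entry in the list of the new name, if there is one.

Repeatedly take the least round $t$ with pending events. Move the transitions of $E$ that enter the states concerned to new counters, as in Lemma 3.2(b). This yields the messages of round $t+1$ for the states of $E$, and we rename those with a non-empty message. A round without events produces no messages in $E$, so it can be skipped.

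Every transition of $E$ is moved $O(\log N)$ times. In total there are $O(\|E\|\log N)$ elementary steps and queue operations. The queue is empty at the end and can be reused for the next extension. ∎

## 6. Bisimilarity is $O((m+n)\log f)$ for deterministic LTSs

A component with few forks can have many states. We therefore contract it before applying Theorem 5.3.

Let $D$ be a component of $Q$ with at least one fork, and consider the colouring $\gamma$ of $D^\circ$. A *key colour* is the colour of a fork, and a *key state* is a state with a key colour. Put $\operatorname{key}(x)=x$ for a key state. Any other state $x$ has a unique successor $y$, and we put $\operatorname{key}(x)=\operatorname{key}(y)$.

**Definition 6.1.** The *core* $K$ of $D$ consists of the key states. For each transition $x\xrightarrow{a}y$ of $D^\circ$ from a key state $x$, it has a transition from $x$ to $\operatorname{key}(y)$ with action $(a,\gamma(y))$. The colour of $x$ in $K$ is $\gamma(x)$ together with the set of its enabled core actions.

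**Lemma 6.2.** The core has at most $f^2$ states and is minimal. It is deterministic if $L$ is. A state $y\in D$ is determined by $\gamma(y)$ and $\operatorname{key}(y)$.

*Proof.* There are at most $f$ key colours, each with at most $f$ states by Lemma 4.3. The last claim follows from the same lemma, as $\varphi(y)=\varphi(\operatorname{key}(y))$. Determinism is immediate.

For minimality, relate $y,y'\in D$ if $\gamma(y)=\gamma(y')$ and $\operatorname{key}(y)$ and $\operatorname{key}(y')$ are bisimilar in $K$. We check that this is a bisimulation on $D^\circ$. For key states, matching core transitions give matching transitions of $D^\circ$. Two related non-key states enable the same actions, and their unique successors have equal colours and unchanged values of $\operatorname{key}$. By Lemma 2.2(a), the relation is the identity. ∎

**Lemma 6.3.** A component $D$ of $Q$ can be prepared in expected time $O(\|D\|\log f)$ for queries of the following kind. We are given a component $C$ of $L$ and the classes of all its exit targets, at least one of which lies in $D$. We must decide whether $h(C)\subseteq D$ and, if so, compute $h$ on $C$. A query takes expected time $O(\|C\|\log f)$ if $L$ is deterministic, and $O(\|C\|\log f\log\log f)$ in general.

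*Proof.* We compute a candidate for $h$ on the assumption that $h(C)\subseteq D$, and verify it afterwards. If $D$ has no internal transition, the answer is no.

Attach $C$ to $D^\circ$ by redirecting each exit whose target has its class in $D$ to that class. Label the states of $C$ as in a local system, counting these redirected exits as internal transitions. Under the assumption, $h$ is a homomorphism from the combined system to $D^\circ$, and it is the identity on $D$.

A backward search from the redirected exits lists the states of $C$ so that each state $c$ has a successor $t(c)$ that lies in $D$ or comes earlier in the list. If $D$ has no forks, it is a cycle, and $h(c)$ is the predecessor of $h(t(c))$ on this cycle. This gives the candidate.

Suppose now that $D$ has forks. In the preparation we store $\kappa$, $d$, $\gamma$, $\operatorname{key}$, the key colours, and tables for $F$ and for the map $(\gamma(y),\operatorname{key}(y))\mapsto y$. We also preprocess the core by Theorem 5.3. For $c\in C$, write $\kappa(c)$, $d(c)$ and $\gamma(c)$ for the values at $h(c)$. The first three steps below compute these values without knowing $h(c)$.

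1. Along the list, compute $\kappa(c)=F(\ell(c),\kappa(t(c)))$. Then $h(c)\in R$ iff $c$ has two successors with different values of $\kappa$.

2. Compute $d$ by a backward breadth-first search in $C$. A state with $h(c)\in R$ is a source at distance 0, and a state with a successor $y\in D$ is a source at distance $1+d(y)$. This is correct because a homomorphism both projects and lifts paths. As $C$ is strongly connected, all distances are within $|C|$ of the least source distance. So $O(|C|)$ buckets suffice.

3. In order of increasing $d$, compute $\gamma$ by the formula of Definition 4.2.

4. In the same order, put $\operatorname{key}(c)=c$ if $\gamma(c)$ is a key colour. Otherwise $h(c)$ is not a fork, so every successor $t$ of $c$ has $d(t)=d(c)-1$. Choose any such $t$ and put $\operatorname{key}(c)=\operatorname{key}(t)$. By induction, $h(\operatorname{key}(c))=\operatorname{key}(h(c))$.

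5. Let $E$ be the set of states of $C$ with a key colour. Give them transitions and colours as in Definition 6.1. By step 4, $h$ is a homomorphism from $E\cup K$ to $K$. So $E$ is a covered extension, and it is deterministic if $L$ is. Compute $h$ on $E$ by Theorem 5.3, with $N\leq f^2$.

6. For each $c\in C$, look up $h(c)$ from the pair $(\gamma(c),h(\operatorname{key}(c)))$.

All steps other than the search in step 5 take expected time $O(\|C\|)$.

If the assumption is false, a required value may be missing, or the search may exceed its bound for covered extensions. In either case we stop, clear the queue, and answer no. Here we count a dictionary request by the size of its key, so that stopping does not depend on random choices.

Finally, we check the homomorphism condition for the candidate at every $c\in C$, using all transitions of $c$ in $L$. For this, the preparation stores for each $x\in D$ the name of its initial block together with its set of outgoing transitions in $Q$. The check then costs $O(\|C\|)$. If it succeeds, the candidate maps each state to a bisimilar one, and so equals $h$. If $h(C)\subseteq D$, the candidate is $h$ and the check succeeds. ∎

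We can now prove the main result.

**Theorem 6.4.** Let $L$ be an LTS with $n$ states, $m$ transitions and fork number $f$. On a word RAM, bisimilarity on $L$ can be computed without error, and without knowing $f$, in expected time

(a) $O((m+n)\log f)$, if $L$ is deterministic;

(b) $O((m+n)\log f\log\log f)$, in general.

*Proof.* Sort the transitions by action, using bucket sort. Treat the components of $L$ in an order in which every exit leads to a component already treated. We create the components of $Q$ one by one, each after all the others that it reaches, and we know $h$ on all treated states. A component $C$ is treated as follows.

1. If $C$ has exits, let $D$ be the most recently created component that contains the class of an exit target. Apply Lemma 6.3. If $h(C)\subseteq D$, we are done with $C$.
2. Otherwise, or if $C$ has no exits, minimise $C^\circ$ and compute its canonical name by Theorem 4.4. A single state without a loop is named by its label.
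3. If a component with this canonical name exists, map $C$ to it by matching identifiers. If not, create a new component from the minimised system, read its exits from the labels, and prepare it by Lemma 6.3.

Let $Z$ be the component of $Q$ that contains $h(C)$. Suppose $Z$ contains the class of an exit target. Then $Z$ has been created, and $D$ was created no earlier than $Z$. But $Z$ reaches $D$, so $D$ was created no later than $Z$. Hence $D=Z$, and step 1 succeeds.

If step 2 is reached, no exit target therefore has its class in $Z$. By Lemma 2.2, the minimised system is isomorphic to $Z^\circ$, and no other component of $Q$ has this local system. So step 3 is correct. It also follows that the minimised system has at most $f$ forks and that $\|Z\|\leq\|C\|$.

The cost of treating $C$ is thus bounded by Theorem 4.4 and Lemma 6.3. Summing over the components gives the stated bounds, since the sizes $\|C\|$ add up to $m+n$. ∎

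By Lemma 2.2(c), the theorem remains true when $f$ is replaced by the size of the largest component of $L$. In case (b), one can run the algorithm side by side with that of [Val09], so that the time never exceeds $O((m+n)\log n)$.

**Corollary 6.5.** For every constant $k$, bisimilarity can be computed in expected linear time on the LTSs whose quotient has at most $k$ forks per component. These include all LTSs whose components have at most $k$ states.

For example, the minimal automaton of an $\mathcal R$-trivial language has no cycles other than self-loops [BF80]. Every deterministic automaton for such a language is therefore minimised in expected linear time, once its unreachable states are removed.

**Example.** The bisplitters $\mathcal B_k$ and the sequential splitters $\mathcal D_n$ of [GMV23] have no cycles other than self-loops, so they have $f=0$.

In the layered bisplitter $\mathcal C_k$, each component lies within one stake of $2^k$ states and its tree gadget of fewer than $2k$ states. Only gadget states can be forks, so the theorem gives $O((m+n)\log\log n)$. The expected time is in fact linear. The logarithm is paid only for colours that contain several classes and for key states. The initial partition separates a stake state from every other state of its component and from all gadget states. So only gadget states pay, which costs $O(2^kk\log k)$ in total, while $n\geq4^k$.

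## 7. $\mathcal F_k$ is $\Omega((m+n)\log n)$ for partition refinement with an oracle

We now show that partition refinement cannot benefit from a small fork number, not even when $f=0$.

We recall the model of [GMV23] for deterministic LTSs with a total transition function. A refinement $\pi'$ of $\pi$ is *valid* if any two states that it newly separates have, for some action, successors in different blocks of $\pi$. Splitting a block costs its size minus the size of its largest part. The cost $\mathit{rc}(L)$ is the least total cost of a sequence of valid refinements from $\pi_0$ to a stable partition. The *end structure oracle* splits off, for free and at the start, the bisimilarity classes of the states in components without exits.

Our family adapts the bisplitter of [GMV23]. For $\sigma\in\{0,1\}^k$ and $1\leq i<k$, let $a_i(\sigma)=\sigma$ if bit $i+1$ of $\sigma$ is 0. Otherwise, $a_i(\sigma)$ is obtained by flipping bit $i$ and setting all later bits to 0. The *prefix block* $B_\rho$ consists of the strings with prefix $\rho$. If $|\rho|<k$, its *halves* are $B_{\rho0}$ and $B_{\rho1}$.

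**Definition 7.1.** For $k\geq2$, the *flat bisplitter* $\mathcal F_k$ has a sink, with self-loops for both actions $a$ and $b$, and states $(\sigma,p)$ for $\sigma\in\{0,1\}^k$ and $1\leq p\leq2k$. Write $p^+$ for the cyclic successor of the *position* $p$. The transitions are
$$(\sigma,p)\xrightarrow{a}(\sigma,p^+),\qquad(\sigma,p)\xrightarrow{b}(a_p(\sigma),p^+)\ \text{ for }p<k,\qquad(\sigma,p)\xrightarrow{b}\text{sink}\ \text{ for }p\geq k.$$
The initial partition separates the sink, and groups the other states by their position and the first bit of $\sigma$.

If $a_p(\sigma)\neq\sigma$, then every 1 of $a_p(\sigma)$ comes before the last 1 of $\sigma$. So the components are the sink and one cycle for each $\sigma$, and there are no forks. The only end structure is the sink, which is already a block. The oracle therefore changes nothing.

For a partition $\pi$ that refines $\pi_0$, let $\pi^p$ be the partition of $\{0,1\}^k$ that it induces at position $p$.

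**Lemma 7.2.** Every partition $\pi$ in a valid refinement sequence for $\mathcal F_k$ has the following properties.

(a) For $k\leq p\leq2k$, the partition $\pi^p$ consists of prefix blocks, and $\pi^{p^+}$ refines $\pi^p$.

(b) Let $1\leq i\leq k$, and let $\sigma$ and $\tau$ lie in a block $B_\rho$ of $\pi^k$. If $|\rho|<i$, or if $\sigma$ and $\tau$ lie in the same half of $B_\rho$, then they share a block of $\pi^i$.

Moreover, at a position $p\geq k$, a refinement step can split a block only into its two halves.

*Proof.* Both properties hold initially. Assume them for $\pi$, and let $\pi'$ be a valid refinement of $\pi$.

Let $p\geq k$. A pair separated in $\pi'^{\,p}$ is separated in $\pi^p$ or in $\pi^{p^+}$, and hence in $\pi^{p^+}$ by (a). So $\pi'^{\,p^+}$ refines $\pi'^{\,p}$, and $\pi^1$ refines $\pi'^{\,p}$. By (b) with $i=1$, the partition $\pi^1$ does not split a half of a block of $\pi^k$. Since $\pi'^{\,p}$ refines $\pi^k$, it arises from $\pi^k$ by halving some of the blocks. The same is true of $\pi^p$. This proves (a) for $\pi'$, and the final claim.

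Property (b) is trivial for $i=k$. Let $i<k$. A pair that satisfies the hypothesis of (b) for $\pi'$ also satisfies it for $\pi$, with the same or a shorter prefix $\rho$. It thus shares a block of $\pi^i$ and a block of $\pi^{i+1}$. So the action $a$ cannot separate it at position $i$.

Now consider the action $b$. If $|\rho|<i$, then $a_i$ maps $B_\rho$ into itself, and $B_\rho$ lies in one block of $\pi^{i+1}$. Otherwise $\sigma$ and $\tau$ agree on their first $i+1$ bits. Then $a_i$ either fixes both strings or maps them to the same string. In all cases the $b$-successors share a block of $\pi$, so the pair is not separated in $\pi'$. ∎

**Theorem 7.3.** The LTS $\mathcal F_k$ is deterministic, has two actions and has fork number 0. With or without the end structure oracle, $\mathit{rc}(\mathcal F_k)\geq(k^2-1)2^{k-1}$, which is $\Omega((m+n)\log n)$.

*Proof.* In the final partition, stability under $a$ makes all the partitions $\pi^p$ equal. By Lemma 7.2 they consist of prefix blocks. A block $B_\rho$ with $1\leq|\rho|<k$ would be unstable at position $|\rho|$, where $b$ keeps one half inside $B_\rho$ and sends the other half out. So all blocks are singletons.

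Hence, at each of the $k+1$ positions $p\geq k$, every block $B_\rho$ with $1\leq|\rho|<k$ is split into its halves at some step. Each of the $k-1$ prefix lengths costs $2^{k-1}$ per position. Finally, $n=k2^{k+1}+1$ and $m=2n$. ∎

## 8. Bottom-up minimisation

The closest earlier work is that of Almeida and Zeitoun [AZ08], which is also described in the survey [BBCF10]. They extend Revuz's algorithm by dividing the minimisation of a deterministic automaton into three tasks: minimising a component, identifying isomorphic components, and *wrapping* a component onto a lower one. They obtain linear time when all components are cycles. The outline of the proof of Theorem 6.4 is theirs. Our contribution is to carry out all three tasks for arbitrary components, with nondeterminism, at a cost that depends on the forks of the quotient.

Dovier, Piazza and Policriti [DPP04] also work from the bottom up. They stratify a nondeterministic system by rank and refine within the strata, which is linear on acyclic systems and $O(m\log n)$ in the worst case. Mauborgne [Mau00] maintains a minimal representation of regular trees as components are added, and so meets the wrapping problem as well.

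Several of our tools have familiar origins. Obtaining canonical colours by refinement is standard for graphs [BBG17]. The tree of splits in Lemma 5.1 is the splitting tree used to represent shortest separating words [SMJ16]. Theorem 5.3(a) is an analogue, for automata, of binary search in a suffix array [MM93].

Nothing here contradicts the theorems of [GMV23], because our algorithm does not produce a valid refinement sequence. It colours by traces and distances, and it identifies whole components by their names.

## 9. Conclusion

For deterministic LTSs, the $\log n$ in the cost of bisimilarity can be replaced, in expected time, by the logarithm of the number of forks in one component of the quotient. For nondeterministic LTSs the same holds up to a factor $\log\log f$. Roberts' technique thus extends to many actions and to nondeterminism, provided that it is applied to every component and not only to the end structures. Valid partition refinement has no such bound, as the flat bisplitters show.

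We leave three questions open. The first is whether the factor $\log\log f$, which comes only from the priority queue in Theorem 5.3(b), can be removed. The second is whether the same bounds can be obtained without hashing. The third is whether linear time extends to components with many forks in which a single state meets every cycle.

## References

[AZ08] J. Almeida and M. Zeitoun. Description and analysis of a bottom-up DFA minimization algorithm. *Information Processing Letters*, 107(2):52–59, 2008.

[BBCF10] J. Berstel, L. Boasson, O. Carton, and I. Fagnot. Minimization of automata. arXiv:1010.5318, 2010.

[BBG17] C. Berkholz, P. Bonsma, and M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory of Computing Systems*, 60(4):581–614, 2017.

[BF80] J.A. Brzozowski and F.E. Fich. Languages of R-trivial monoids. *Journal of Computer and System Sciences*, 20(1):32–49, 1980.

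[BF00] M.A. Bender and M. Farach-Colton. The LCA problem revisited. In *Proc. LATIN 2000*, pages 88–94.

[BF04] M.A. Bender and M. Farach-Colton. The level ancestor problem simplified. *Theoretical Computer Science*, 321(1):5–12, 2004.

[Boo80] K.S. Booth. Lexicographically least circular substrings. *Information Processing Letters*, 10:240–242, 1980.

[CC82] A. Cardon and M. Crochemore. Partitioning a graph in $O(|A|\log_2|V|)$. *Theoretical Computer Science*, 19(1):85–98, 1982.

[DPP04] A. Dovier, C. Piazza, and A. Policriti. An efficient algorithm for computing bisimulation equivalence. *Theoretical Computer Science*, 311:221–256, 2004.

[Emd77] P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Information Processing Letters*, 6(3):80–82, 1977.

[GMV23] J.F. Groote, J.J.M. Martens, and E.P. de Vink. Lowerbounds for bisimulation by partition refinement. *Logical Methods in Computer Science*, 19(2:10), 2023. arXiv:2203.07158.

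[HK71] J. Hopcroft and R.M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

[Hop71] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, pages 189–196. Academic Press, 1971.

[Mau00] L. Mauborgne. An incremental unique representation for regular trees. *Nordic Journal of Computing*, 7(4):290–311, 2000.

[MM93] U. Manber and G. Myers. Suffix arrays: a new method for on-line string searches. *SIAM Journal on Computing*, 22(5):935–948, 1993.

[PT87] R. Paige and R.E. Tarjan. Three partition refinement algorithms. *SIAM Journal on Computing*, 16(6):973–989, 1987.

[PTB85] R. Paige, R.E. Tarjan, and R. Bonic. A linear time solution to the single function coarsest partition problem. *Theoretical Computer Science*, 40:67–84, 1985.

[Rev92] D. Revuz. Minimisation of acyclic deterministic automata in linear time. *Theoretical Computer Science*, 92(1):181–189, 1992.

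[Shi03] T. Shibuya. Constructing the suffix tree of a tree with a large alphabet. *IEICE Transactions on Fundamentals*, E86-A(5):1061–1066, 2003.

[SMJ16] R. Smetsers, J. Moerman, and D.N. Jansen. Minimal separating sequences for all pairs of states. In *Proc. LATA 2016*, pages 181–193.

[Tar72] R.E. Tarjan. Depth-first search and linear graph algorithms. *SIAM Journal on Computing*, 1(2):146–160, 1972.

[Val09] A. Valmari. Bisimilarity minimization in $O(m\log n)$ time. In *Proc. Petri Nets 2009*, pages 123–142.

[VL08] A. Valmari and P. Lehtinen. Efficient minimization of DFAs with partial transition functions. In *Proc. STACS 2008*, pages 645–656.
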